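\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{A Full Multigrid Method for Eigenvalue Problems\\ with Optimal $L^2$ Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask whether the full multigrid method for symmetric elliptic eigenvalue problems computes eigenfunctions to discretization accuracy in $L^2$. The existing analysis assumes only that the linear solver contracts in the energy norm, and under this assumption the answer is no. For the Laplacian on the unit square with a two-level aggregation solver, the $L^2$ order is one instead of two, however large the fixed number of iterations per level is. We then show that the lost order is recovered by running the same correction step back down the levels. Suppose that the problem is $H^2$-regular, the coarse mesh is sufficiently fine, and the usual condition on the number of steps per level holds. Then the new scheme has $L^2$ error $\mathcal O(h^2)$ for every uniformly energy-contracting solver, and it keeps the optimal eigenvalue and energy errors. The eigenvalue may be multiple, in which case one eigenfunction is approximated. The order of the computational work is unchanged.
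\end{abstract}

\section{Introduction}

For elliptic boundary value problems, the full multigrid method reaches discretization accuracy with work proportional to the number of unknowns \cite{BankDupont,BrennerScott,Hackbusch}. In the energy norm, any uniformly contracting linear solver will do. In $L^2$, where linear elements are one order more accurate, the classical proof needs a cycle that contracts in $L^2$, such as a W-cycle with enough smoothing. The cascadic multigrid method is known to miss this extra order \cite{BornemannKrause}.

For eigenvalue problems, the multilevel correction method \cite{LinXie,XieJCP} alternates a boundary value problem with a small eigenvalue problem on a fixed coarse space $V_H$ augmented by one function. Xie \cite{XieFMG} made it a full multigrid method. On each level, $p$ correction steps are performed, and each boundary value problem is solved only up to a factor $\theta<1$ in the energy norm. Algebraic multigrid, BPX and domain decomposition are named there as possible solvers. The eigenvalue and energy errors are optimal if $\beta\gamma^p<1$, where $\beta$ is the refinement index and $\gamma=\theta+\mathcal O(H)$.

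In $L^2$, this analysis gives only $\mathcal O(Hh)$. The later estimates in \cite{DangEtAl,XieZhangOwhadi,XuXieZhang} also bound the $L^2$ error by $\mathcal O(H)$ times the energy error. To guarantee $\mathcal O(h^2)$ from them with $H$ fixed, one needs of the order of $\log(1/h)$ steps on the finest level. For the one-vector correction step, they also require a uniform gap between discrete eigenvalues, which fails at a multiple eigenvalue.

Here we determine whether the missing order is really lost, and how to regain it in linear work. For $H^2$-regular problems, sufficiently small $H$ and $\beta\gamma^p<1$, the results are as follows.
\begin{enumerate}
\item The order can be lost. On the unit square, with a standard two-level aggregation solver, the $L^2$ error of the scheme in \cite{XieFMG} is not $o(h)$ (Theorem \ref{thm:example}).
\item The loss is caused by the inexact solves. With exact solves, and with some special cycles, the $L^2$ error is $\mathcal O(h^2)$ (Theorem \ref{thm:special}).
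\item For every energy-contracting solver, linear or not, a \emph{return sweep} from the second finest level down to the coarsest gives the $L^2$ error $\mathcal O(h^2)$ (Theorem \ref{thm:main} and Corollary \ref{cor:main}). It uses the same $p$ and the same condition as the upward sweep, and no discrete gap is needed.
\end{enumerate}

The duality argument of Aubin and Nitsche rests on Galerkin orthogonality, which an inexact solver destroys. The return sweep restores enough of it, by making the residual decay geometrically towards the coarse levels. Splitting an $L^2$ error into residuals on the individual levels is an idea from the a posteriori analysis in \cite{BeckerJohnsonRannacher}. For a linear problem and a symmetric solver, the return sweep is essentially the adjoint of nested iteration. For an eigenvalue problem, the right-hand side changes during the sweep, and the small eigenvalue problems rescale the iterate and move it along the eigenspace. These effects have to be controlled.

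The paper is arranged as follows. Section 2 fixes the notation and gives estimates for Ritz pairs. Section 3 presents the scheme with its error and work estimates. Section 4 proves the loss of order for the model problem, and Section 5 contains some concluding remarks.

\section{Finite element method for eigenvalue problem}

Let $\Omega\subset\mathbb R^d$ $(d=2,3)$ be a bounded Lipschitz polygon or polyhedron, let $V=H_0^1(\Omega)$, and put
\[
a(u,v)=\int_\Omega(\mathcal A\nabla u\cdot\nabla v+\phi uv)\,d\Omega,\qquad b(u,v)=\int_\Omega uv\,d\Omega .
\]
Here $\mathcal A$ is bounded, symmetric and uniformly positive definite, and $0\le\phi\in L^\infty(\Omega)$. The associated norms are $\|\cdot\|_a$ and $\|\cdot\|_b$. The problem
\begin{equation}\label{evp}
a(u,v)=\lambda b(u,v),\qquad\forall v\in V,
\end{equation}
has eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. We fix an eigenvalue $\lambda=\lambda_i=\cdots=\lambda_{i+q-1}$ of multiplicity $q$, with eigenspace $M$. Define $T:L^2(\Omega)\to V$ by $a(Tf,v)=b(f,v)$ for all $v\in V$.

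We use nested linear finite element spaces
\[
V_H\subseteq V_{h_1}\subset\cdots\subset V_{h_n},\qquad h_k=h_{k-1}/\beta\quad(k\ge2),\qquad\beta>1,
\]
and write $V_0=V_H$, $V_k=V_{h_k}$. Let $P_W$ be the $a$-orthogonal projection onto a subspace $W$. Put $P_k=P_{V_k}$, $Q=I-P_0$, and
\[
\eta_k=\sup_{\|f\|_b=1}\|(I-P_k)Tf\|_a,\qquad
\delta_k=\max_{z\in M,\ \|z\|_b=1}\|(I-P_k)z\|_a\le\lambda\eta_k .
\]
Since $\|v\|_b^2=a(v,Tv)$, we have the duality estimate
\begin{equation}\label{duality}
\|v\|_b\le\eta_k\|v\|_a\qquad\text{if } P_kv=0 .
\end{equation}

In Sections 2 and 3, $C$, $c$, $C_*$ and $c_0$ denote positive constants that depend only on $\lambda_1$, $\lambda_{i-1}$, $\lambda$ and $\lambda_{i+q}$. \emph{Throughout the paper we assume that $\eta_0$ is below a threshold depending only on these numbers.} This is the requirement that $H$ be sufficiently small.

By a \emph{Ritz pair} $(\mu,w)$ we mean an $i$-th eigenpair of (\ref{evp}) restricted to a finite dimensional space $W\supseteq V_H$. For such a pair we always write
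\[
\varepsilon=\mu-\lambda,\qquad r=\mu Tw-w,\qquad w=u+e,
\]
where $u\in M$ and $e$ is orthogonal to $M$ in both inner products. Thus $\|e\|_a=\dist_a(w,M)$ and $\|e\|_b=\dist_b(w,M)$. The residual $r$ is $a$-orthogonal to $W$, and
\begin{equation}\label{residual}
r=\frac{\varepsilon}{\lambda}u-(I-\mu T)e .
\end{equation}
The following estimates are of the type found in \cite{BabuskaOsborn,KnyazevOsborn}. We include a proof.

\begin{lemma}\label{lem:ritz}
Let $(\mu,w)$ be a Ritz pair of $W$ with $\|w\|_b=1$. For every $z\in M$ with $\|z\|_b=1$,
\begin{gather}
0\le\varepsilon\le(1+C\eta_0^2)\|(I-P_W)z\|_a^2\le C\eta_0^2,\label{ritz1}\\
\|r\|_a\le C\|e\|_a,\qquad \|e\|_b\le C\|r\|_b\le C\eta_0\|e\|_a,\label{ritz2}\\
\varepsilon\le\|e\|_a^2\le(1+C\eta_0^2)\varepsilon .\label{ritz3}
\end{gather}
\end{lemma}

\begin{proof}
The min-max principle gives $\varepsilon\ge0$. The operator $\Gamma=T-P_WT$ is self-adjoint on $L^2(\Omega)$, and
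\begin{equation}\label{Gamma}
0\le b(\Gamma f,f)=\|(I-P_W)Tf\|_a^2\le\eta_0^2\|f\|_b^2 .
\end{equation}
The nonzero eigenvalues of $P_WT$ are the reciprocals of the eigenvalues of (\ref{evp}) restricted to $W$. Put $D=\|(I-P_W)z\|_a\le\lambda\eta_0$.

For $i>1$, let $\omega=1/\lambda_{i-1}-1/\lambda$ and $s=\eta_0^2/\omega<1$. Take $f=g+tz$, with $g$ in the span of the first $i-1$ eigenfunctions. Then
\[
b(\Gamma f,f)\le\frac{b(\Gamma g,g)}{s}+\frac{t^2b(\Gamma z,z)}{1-s}\le\omega\|g\|_b^2+\frac{t^2D^2}{(1-s)\lambda^2}.
\]
Hence $b(P_WTf,f)\ge\big(\lambda^{-1}-(1-s)^{-1}\lambda^{-2}D^2\big)\|f\|_b^2$ on a space of dimension $i$. For $i=1$ the same holds with $g=0$ and $s=0$. The max-min principle gives $1/\lambda-1/\mu\le(1-s)^{-1}\lambda^{-2}D^2$, and (\ref{ritz1}) follows.

By (\ref{ritz1}), $c\le|1-\mu/\lambda_j|\le C$ whenever $\lambda_j\ne\lambda$. The two terms in (\ref{residual}) are orthogonal, so $\|e\|_b\le C\|r\|_b$ and $\|r\|_a\le C\varepsilon+C\|e\|_a$. The identity
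\[
\varepsilon=a(w,w)-\lambda b(w,w)=\|e\|_a^2-\lambda\|e\|_b^2
\]
and the bound $\|e\|_a^2\le\mu$ give $\varepsilon\le\|e\|_a^2\le C\|e\|_a$. Now (\ref{ritz2}) follows from (\ref{duality}) and $P_0r=0$. Inserting (\ref{ritz2}) in the same identity gives (\ref{ritz3}).
\end{proof}

\section{Full multigrid algorithm with a return sweep}

\subsection{One correction step}

We write the correction step in residual form, so that it can be used on a level coarser than that of the current iterate.

\begin{algorithm}\label{alg:step} One Correction Step on Level $k$

Let a Ritz pair $(\mu,w)$ be given. The function $w$ need not belong to $V_k$.
\begin{enumerate}
\item Consider the problem: find $\widehat\xi\in V_k$ such that
\[
a(\widehat\xi,v)=\mu b(w,v)-a(w,v),\qquad\forall v\in V_k .
\]
Its solution is $\widehat\xi=P_kr$. Apply $m$ iterations of a linear-system solver, starting from zero, to obtain $\xi\in V_k$.
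\item Compute an $i$-th eigenpair $(\mu',w')$ of (\ref{evp}) restricted to $V_H+\spn\{w+\xi\}$, with $\|w'\|_b=1$.
\end{enumerate}
\end{algorithm}

If $w\in V_k$, this is the correction step of \cite{XieFMG}, with the $i$-th eigenpair selected. As in that paper, our only assumption on the solver is
\begin{equation}\label{solver}
\|\widehat\xi-\xi\|_a\le\theta\|\widehat\xi\|_a,\qquad\text{with a fixed }\theta<1 .
\end{equation}
The map $\widehat\xi\mapsto\xi$ may be nonlinear and may change from step to step. We put
\[
\gamma=\theta+C_*\eta_0,
\]
where $C_*$ is chosen large enough for the proofs below. Primes denote quantities after the step.

\begin{theorem}\label{thm:step}
Assume (\ref{solver}) and $\gamma<1$. Then $\mu'\le\mu$. If moreover $w\in V_k$ and $\|w\|_b=1$, then
\begin{equation}\label{upstep}
\|e'\|_a\le\gamma\|e\|_a+C\delta_k .
\end{equation}
\end{theorem}

\begin{proof}
Let $a_\mu=a-\mu b$, and let $U$ be the span of the first $i-1$ eigenfunctions in $V_H$. By (\ref{Gamma}) and Weyl's inequality, their eigenvalues are at most $\lambda_{i-1}+C\eta_0^2$. Hence $a_\mu(g,g)\le-c\|g\|_b^2$ on $U$.

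We have $a_\mu(w,v)=-a(r,v)$. This vanishes for $v\in V_H$ and for $v=w$, and it equals $-a(\widehat\xi,\xi)$ for $v=Q\xi$. Also $\|Q\xi\|_b\le2\eta_0\|\widehat\xi\|_a$. So for $\varphi=g+t(w+Q\xi)$ with $g\in U$,
\begin{align*}
a_\mu(\varphi,\varphi)&\le-c\|g\|_b^2-2t\mu\,b(g,Q\xi)+t^2\big(\|\xi\|_a^2-2a(\widehat\xi,\xi)\big)\\
&\le-\frac c2\|g\|_b^2-t^2(1-\theta^2-C\eta_0^2)\|\widehat\xi\|_a^2 .
\end{align*}
The last bracket is positive because $\gamma<1$. If $\widehat\xi\ne0$, the right side is negative for $(g,t)\ne0$, so these $\varphi$ form a space of dimension $i$. If $\widehat\xi=0$, then $\xi=0$, and the dimension is again $i$, since $a_\mu(w,w)=0$ implies $w\notin U$. The min-max principle gives $\mu'\le\mu$.

Now let $w\in V_k$ and $\|w\|_b=1$, and put $\widehat w=w+\widehat\xi=\mu P_kTw$. By Lemma \ref{lem:ritz},
\[
\|\widehat w-P_ku\|_a=\|P_kT(\varepsilon u+\mu e)\|_a\le C\eta_0\|e\|_a .
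\]
Since $\widehat\xi=(\widehat w-P_ku)-P_ke$, we obtain
\[
\|w+\xi-u\|_a\le\theta\|\widehat\xi\|_a+\|\widehat w-P_ku\|_a+\delta_k\le(\theta+C\eta_0)\|e\|_a+\delta_k .
\]
Apply (\ref{ritz1}) and (\ref{ritz3}) to $(\mu',w')$ with $z=u/\|u\|_b$. As $\|u\|_b^2\ge1-C\eta_0^2$, this gives (\ref{upstep}).
\end{proof}

\subsection{Full multigrid method with a return sweep}

\begin{algorithm}\label{alg:fmg} Full Multigrid Scheme with a Return Sweep
\begin{enumerate}
\item Compute an $i$-th eigenpair $(\lambda_{h_1},u_{h_1})$ in $V_{h_1}$, with $\|u_{h_1}\|_b=1$.
\item (Upward sweep) For $k=2,\dots,n$, apply Algorithm \ref{alg:step} on level $k$ to the current pair $p$ times. Denote the result by $(\lambda_{h_k},u_{h_k})$.
\item (Return sweep) For $k=n-1,\dots,1$, apply Algorithm \ref{alg:step} on level $k$ to the current pair $p$ times.
\end{enumerate}
The final pair is denoted by $(\lambda_{h_n}^*,u_{h_n}^*)\in\mathbb R\times V_{h_n}$.
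\end{algorithm}

Steps 1 and 2 form the scheme of \cite{XieFMG}. The errors will be measured by
\[
\widehat\delta_n=\sum_{k=1}^n\gamma^{p(n-k)}\delta_k,\qquad
\widehat\eta_n=\sum_{k=0}^{n-1}\gamma^{p(n-1-k)}\eta_k .
\]
We also need
\[
\delta_*=\min_{z\in M,\ \|z\|_b=1}\|Qz\|_a\le\lambda\eta_0,\qquad
\kappa=\frac1{\delta_*}\sum_{k=0}^{n-1}\eta_k .
\]
If $\delta_*=0$, every Ritz pair is an exact eigenpair by Lemma \ref{lem:ritz}, and there is nothing to prove. So we assume $\delta_*>0$.

\begin{theorem}\label{thm:main}
Assume (\ref{solver}), $\gamma<1$ and $n\ge2$, and put $\varepsilon_0=\lambda_{h_n}-\lambda$. Then
\begin{gather}
\sqrt{\varepsilon_0}\le\dist_a(u_{h_n},M)\le Cp\,\widehat\delta_n,\label{main1}\\
0\le\lambda_{h_n}^*-\lambda\le\varepsilon_0,\qquad\dist_a(u_{h_n}^*,M)\le C\sqrt{\varepsilon_0},\label{main2}\\
\dist_b(u_{h_n}^*,M)\le C_1\big(\widehat\eta_n\sqrt{\varepsilon_0}+\varepsilon_0\big).\label{main3}
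\end{gather}
The constant $C_1$ depends only on $\lambda_1,\lambda_{i-1},\lambda,\lambda_{i+q}$, $p$, $\gamma$ and an upper bound for $\kappa$.
\end{theorem}

To prove (\ref{main3}), we remove from the iterate both its coarse part and its part along the eigenspace. The small eigenvalue problem changes what remains only by a scalar factor. Let $\Pi$ be the $a$-orthogonal projection onto $QM$. If $P_0v=0$ and $z\in M$, then $a(v,Qz)=\lambda b(v,z)$. Therefore
\begin{equation}\label{Pi}
\|\Pi v\|_a\le\lambda\delta_*^{-1}\|v\|_b\qquad\text{if }P_0v=0 .
\end{equation}
Assumption (\ref{solver}) is unchanged when $w$, $\widehat\xi$ and $\xi$ are multiplied by a common factor. We may therefore rescale the iterates in the analysis.

\begin{lemma}\label{lem:reduced}
Assume (\ref{solver}) and $\gamma<1$. There is $c_0>0$ with the following property. Let $(\mu,w)$ be a Ritz pair, and let $\varepsilon_0$ be any number with $\mu-\lambda\le\varepsilon_0\le c_0\delta_*^2$. Then $Qw\ne0$. Scale $w$ so that $\|Qw\|_a=\delta_*$, and put $x=(I-\Pi)Qw$. Then
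\begin{gather}
(1+\lambda\kappa)^{-1}\le\|w\|_b\le2,\qquad\|x\|_a+\|r\|_a\le C\sqrt{\varepsilon_0},\label{red1}\\
\|r+x\|_a\le C\eta_0\|x\|_b+C\varepsilon_0/\delta_*,\qquad\|e\|_b\le C\|x\|_b+C\kappa\varepsilon_0 .\label{red2}
\end{gather}
After one correction step on any level, scale $w'$ in the same way, with a suitable sign. Then, with $\widetilde x=(I-\Pi)(x+Q\xi)$,
\begin{equation}\label{red3}
x'=t\widetilde x\ \text{ for some }0<t\le2,\qquad\|x'-\widetilde x\|_a\le C\varepsilon_0/\delta_* .
\end{equation}
\end{lemma}

\begin{proof}
For small $c_0$, Lemma \ref{lem:ritz} gives $\|e\|_a\le\frac14\delta_*\|w\|_b$ and $\|u\|_b\ge\frac34\|w\|_b$. Since $\delta_*\|u\|_b\le\|Qu\|_a\le\lambda\eta_0\|u\|_b$, it follows that
\[
\tfrac12\delta_*\|w\|_b\le\|Qw\|_a\le(\lambda\eta_0+\delta_*)\|w\|_b .
\]
As $x=(I-\Pi)Qe$, Lemma \ref{lem:ritz} now gives (\ref{red1}).

For $z\in M$ we have $a(r,Qz)=a(r,z)=\varepsilon b(w,z)$, so $\|\Pi r\|_a\le2\varepsilon_0/\delta_*$. Applying $(I-\Pi)Q$ to (\ref{residual}) and using $Qr=r$, we get
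\[
(I-\Pi)r=-x+\mu(I-\Pi)QTe .
\]
Hence $\|r+x\|_a\le C\eta_0\|e\|_b+2\varepsilon_0/\delta_*$. On the other hand, $P_0(r+x)=0$, so (\ref{ritz2}) and (\ref{duality}) give
\[
\|e\|_b\le C\|r\|_b\le C\|x\|_b+C\eta_0\|r+x\|_a .
\]
Since $\eta_0$ is small, these two inequalities imply (\ref{red2}).

By Theorem \ref{thm:step}, the new pair satisfies the same hypothesis. Since $w'\in V_H+\spn\{w+\xi\}$, we have $Qw'=tQ(w+\xi)$, and we choose the sign so that $t>0$. Thus $x'=t\widetilde x$ with $t=\delta_*/\|Q(w+\xi)\|_a$. For small $c_0$,
\[
\|\xi\|_a\le2\|r\|_a\le C\sqrt{\varepsilon_0}\le\delta_*/2 .
\]
So $|t-1|\le2\|\xi\|_a/\delta_*\le1$. Together with $\|\widetilde x\|_a\le C\sqrt{\varepsilon_0}$, this proves (\ref{red3}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:ritz} gives $\dist_a(u_{h_1},M)\le C\delta_1$, and (\ref{upstep}) gives
\[
\dist_a(u_{h_k},M)\le\gamma^p\dist_a(u_{h_{k-1}},M)+Cp\,\delta_k .
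\]
With (\ref{ritz3}), this proves (\ref{main1}). By Theorem \ref{thm:step}, every pair in the return sweep has $\varepsilon\le\varepsilon_0$, which proves (\ref{main2}).

If $\varepsilon_0>c_0\delta_*^2$, then (\ref{ritz2}) gives $\dist_b(u_{h_n}^*,M)\le C\eta_0\sqrt{\varepsilon_0}\le C\kappa\varepsilon_0$, and (\ref{main3}) holds. So let $\varepsilon_0\le c_0\delta_*^2$, and scale all iterates of the return sweep as in Lemma \ref{lem:reduced}. While the sweep is on level $k$, put
\[
\rho=\|P_kx\|_a,\qquad\tau=\|(I-P_k)x\|_b .
\]
Let $\sigma$ be $\varepsilon_0$ plus the largest value of $\tau$ met so far. At the start, $k=n-1$, and (\ref{red1}) and (\ref{duality}) give
\begin{equation}\label{start}
\rho\le C\sqrt{\varepsilon_0},\qquad\sigma\le\varepsilon_0+C\eta_{n-1}\sqrt{\varepsilon_0}.
\end{equation}

\emph{A correction step on level $k$.} Since $P_0P_kx=0$, we have $\|x\|_b\le\eta_0\rho+\tau$. So (\ref{red2}) and $\eta_0\delta_*\le C$ give
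\[
\|r+x\|_a\le C\eta_0^2\rho+C\sigma/\delta_* .
\]
Put $f=(I-P_k)x$ and $\zeta=P_kx+Q\xi$. Because $\widehat\xi=P_kr=Q\widehat\xi$, we have
\[
\zeta=P_k(r+x)+Q(\xi-\widehat\xi),\qquad\|\widehat\xi\|_a\le\rho+\|r+x\|_a .
\]
By (\ref{solver}),
\[
\|\zeta\|_a\le\gamma\rho+C\sigma/\delta_*,\qquad\|\xi\|_a\le C(\rho+\sigma/\delta_*).
\]
Now $\widetilde x=(I-\Pi)(\zeta+f)=x+Q\xi-\Pi Q\xi$, where $P_kf=0$ and $Q\xi\in V_k$. Therefore
\[
P_k\widetilde x=P_k(I-\Pi)\zeta-P_k\Pi f,\qquad(I-P_k)\widetilde x=f-(I-P_k)\Pi Q\xi .
\]
Use (\ref{Pi}) in the first identity, (\ref{duality}) in the second, and then (\ref{red3}). This yields
\begin{equation}\label{rec}
\rho'\le\gamma\rho+C\sigma/\delta_*,\qquad\tau'\le\tau+C\eta_k(\rho+\sigma/\delta_*).
\end{equation}

\emph{A change from level $k+1$ to level $k$.} Here $x$ is unchanged. Applying (\ref{duality}) to $(P_{k+1}-P_k)x$ gives
\begin{equation}\label{change}
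\rho'\le\rho,\qquad\tau'\le\tau+\eta_k\rho .
\end{equation}
After level $1$ we add one such change to level $0$, so that finally $\tau=\|x\|_b$.

\emph{Summation.} Before the sweep enters level $k$, it has made $p(n-1-k)$ correction steps. Since $\sigma$ never decreases, (\ref{start})--(\ref{change}) show that from then on
\[
\rho\le C\gamma^{p(n-1-k)}\sqrt{\varepsilon_0}+\frac{C\sigma}{(1-\gamma)\delta_*}.
\]
Consequently, the change into level $k$ and each correction step on that level satisfy
\[
\sigma'\le\Big(1+\frac{C\eta_k}{(1-\gamma)\delta_*}\Big)\sigma+C\eta_k\gamma^{p(n-1-k)}\sqrt{\varepsilon_0}.
\]
There are at most $p+1$ such operations for each $k$. Hence, at the end,
\[
\|x\|_b\le\sigma\le\exp\Big(\frac{C(p+1)\kappa}{1-\gamma}\Big)\big(\varepsilon_0+C(p+1)\widehat\eta_n\sqrt{\varepsilon_0}\big).
\]
The second inequality in (\ref{red2}) and the lower bound for $\|w\|_b$ in (\ref{red1}) give (\ref{main3}).
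\end{proof}

\begin{corollary}\label{cor:main}
Assume (\ref{solver}). Suppose that $\eta_k\le C_0h_k^\alpha$ for all $k\ge1$, with $0<\alpha\le1$, and that $\beta^\alpha\gamma^p<1$. Then there is $u\in M$ with $\|u\|_b=1$ such that
\[
0\le\lambda_{h_n}^*-\lambda\le C_2h_n^{2\alpha},\qquad
\|u-u_{h_n}^*\|_a\le C_2h_n^{\alpha},\qquad
\|u-u_{h_n}^*\|_b\le C_2h_n^{2\alpha}.
\]
The constant $C_2$ may depend on $H$ and $h_1$, but it does not depend on $n$. For $H^2$-regular problems on shape-regular meshes, $\alpha=1$.
\end{corollary}

\begin{proof}
The number $\kappa$ is bounded independently of $n$. Summing geometric series gives $\widehat\delta_n+\widehat\eta_n=\mathcal O(h_n^\alpha)$. Apply Theorem \ref{thm:main}, and let $u$ be the normalized projection of $u_{h_n}^*$ onto $M$.
\end{proof}

\begin{remark}
Suppose that Corollary \ref{cor:main} applies to two different eigenvalues. Then the outputs of the two independent runs are $b$-orthogonal up to $\mathcal O(h_n^{2\alpha})$, without any orthogonalization. This is relevant to the parallel scheme of \cite{XuXieZhang}.
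\end{remark}

We next estimate the work. The iterate of the return sweep lies in $V_{h_n}$, but it need not be formed there until the end. Let $N_k=\dim V_k$, and assume $N_k\approx\beta^{-d(n-k)}N_n$.

\begin{theorem}
Let $p$ be fixed. Suppose that the solver on level $k$ costs $\mathcal O(N_k)$, that each augmented coarse eigenvalue problem costs $\mathcal O(M_H)$, and that Step 1 costs $\mathcal O(M_{h_1})$. Then Algorithm \ref{alg:fmg} can be carried out with work $\mathcal O(N_n+M_H\log N_n+M_{h_1})$.
\end{theorem}

\begin{proof}
A step of the upward sweep on level $k$ costs $\mathcal O(N_k+M_H)$.

Let $w^{(k)}$ be the iterate with which the return sweep enters level $k$. We store $a(w^{(k)},w^{(k)})$ and $b(w^{(k)},w^{(k)})$, together with the values of $a(w^{(k)},\cdot)$ and $b(w^{(k)},\cdot)$ on the nodal basis of $V_k$. Every iterate on this level has the form $tw^{(k)}+v$ with $v\in V_k$. From the stored data, the residual equation and the matrices of the small eigenvalue problem are formed in $\mathcal O(N_k)$ operations. So are the data for $w^{(k-1)}$, by restriction.

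The first set of data costs $\mathcal O(N_n)$. The final iterate is a linear combination of $u_{h_n}$ and one function from each $V_k$, $k<n$. It is assembled by one pass of prolongations, again at cost $\mathcal O(N_n)$. Summing over the levels proves the claim.
\end{proof}

The return sweep never calls the solver on level $n$. If the solver cost is proportional to $N_k$, the sweep adds a fraction of about $\beta^{-d}$ to the solver work. For $\beta=2$, this is one quarter in two dimensions and one eighth in three.

\subsection{Solvers that need no return sweep}

\begin{theorem}\label{thm:special}
Assume the hypotheses of Corollary \ref{cor:main} with $\alpha=1$, and let $\beta\eta_0$ be below a threshold depending only on $\lambda_1,\lambda_{i-1},\lambda,\lambda_{i+q}$. Suppose that every step on every level $k$ also satisfies
\begin{equation}\label{extra}
\|Q(\widehat\xi-\xi)\|_b\le C_3h_k\|\widehat\xi\|_a
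\end{equation}
with a fixed $C_3$. Then the upward sweep alone gives $\dist_b(u_{h_n},M)=\mathcal O(h_n^2)$.
\end{theorem}

\begin{proof}
By (\ref{main1}) and Theorem \ref{thm:step}, all pairs on level $k$ have $\varepsilon=\mathcal O(h_k^2)$. So for large $k$, Lemma \ref{lem:reduced} applies with $\varepsilon_0=\mathcal O(h_k^2)$. In the upward sweep $Qw\in V_k$, and therefore
\[
Q(w+\xi)=P_k(x+r)+P_k\Pi Qw+Q(\xi-\widehat\xi).
\]
It follows that
\[
\widetilde x=(I-\Pi)P_k(x+r)+(I-\Pi)v,\qquad v=Q(\xi-\widehat\xi)-(I-P_k)\Pi Qw .
\]
By (\ref{duality}) and (\ref{red2}), the first term has $b$-norm at most $C\eta_0^2\|x\|_b+\mathcal O(h_k^2)$. We have $\Pi Qw=Qz$ for some $z\in M$ with $\|z\|_b\le1$, so
\[
\|v\|_b\le C_3h_k\|r\|_a+\eta_k\delta_k=\mathcal O(h_k^2).
\]
Also $\|(I-\Pi)v\|_b\le(1+\lambda\kappa)\|v\|_b$, by (\ref{duality}) and (\ref{Pi}). Thus (\ref{red3}) gives
\[
\|x'\|_b\le C\eta_0^2\|x\|_b+\mathcal O(h_k^2).
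\]
If $C\eta_0^2\beta^2<1$, this recursion yields $\|x\|_b=\mathcal O(h_n^2)$ on level $n$. The claim follows from (\ref{red1}) and (\ref{red2}).
\end{proof}

\begin{remark}
Exact solves satisfy (\ref{extra}) trivially. Another example is a W-cycle with presmoothing only. Its error operators are $E_1=0$ and $E_k=(I-P_{k-1}+E_{k-1}^2P_{k-1})G_k$, where the smoother satisfies $\|G_k\|_a\le1$. Suppose that $\|E_k\|_a\le\theta_0<1/\beta$ for all $k$. For $1\le j<k$ we have $P_jE_k=P_jE_{k-1}^2P_{k-1}G_k$, so $\|P_jE_k\|_a\le\theta_0^{k-j+1}$ by induction. Then (\ref{extra}) follows from $\|Qv\|_b\le\sum_{j=1}^k\eta_{j-1}\|P_jv\|_a$, which holds for all $v\in V_k$.
\end{remark}

\section{Model eigenvalue problem}

We now show that (\ref{solver}) alone does not give the optimal $L^2$ order without the return sweep. Consider the first eigenpair of the Laplacian on $\Omega=(0,1)^2$:
\[
\lambda=2\pi^2,\qquad u_1=2\sin\pi x_1\sin\pi x_2 .
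\]
We use uniform meshes of right triangles with diagonals in the direction $(1,1)$, and $\beta=2$. In this section $h$ is the grid spacing, and the nodes are $(i_1h,i_2h)$. The stiffness matrix $A$ is the five-point matrix with diagonal $4$. For finite element functions, $a(v,v)$ is the sum of the squared differences of $v$ along the horizontal and vertical edges.

\subsection{The aggregation solver}

Group the interior indices in each direction as $\{1,2\},\{3,4\},\dots$, where the last group may be a singleton. Products of these groups are the aggregates. Let $Z\subset V_h$ consist of the functions whose nodal values are constant on each aggregate. One iteration consists of $\nu\ge1$ damped Jacobi steps, an exact correction in $Z$, and $\nu$ further Jacobi steps. Its error operator is
\[
E=G^\nu(I-P_Z)G^\nu,\qquad G=I-\tfrac18A,
\]
which is self-adjoint with respect to $a(\cdot,\cdot)$. This is the basic two-level form of aggregation multigrid \cite{Braess}.

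The solver satisfies (\ref{solver}) with $\theta=(3/4)^m$ on every level. To see this, let $|\cdot|$ be the Euclidean norm of the nodal values. Averaging $v$ over the aggregates gives $z\in Z$ with $|v-z|^2\le\frac12\|v\|_a^2$. If $P_Zv=0$, then $\|v\|_a^2\le|Av|\,|v-z|$, so $|Av|^2\ge2\|v\|_a^2$. Since $0\le G\le I$,
\[
\|G^\nu v\|_a^2\le a(Gv,v)=\|v\|_a^2-\tfrac18|Av|^2\le\tfrac34\|v\|_a^2 .
\]
Hence $\|E\|_a=\|G^\nu(I-P_Z)\|_a^2\le3/4$. In particular, $2\gamma^p<1$ if $mp\ge3$ and $H$ is small enough.

\subsection{Loss of one order}

\begin{theorem}\label{thm:example}
Use the aggregation solver with any fixed $\nu$, $m$, $p$ and sufficiently small $H$ such that $2\gamma^p<1$. Choose the signs so that $b(u_1,u_{h_k})>0$. Then there is $c_1>0$ such that, for all large $n$,
\begin{equation}\label{lower}
\|u_1-u_{h_n}\|_b+\|u_1-u_{h_{n-1}}\|_b\ge c_1h_n .
\end{equation}
With the same solver and parameters, the return sweep gives $\|u_1-u_{h_n}^*\|_b=\mathcal O(h_n^2)$, with the same choice of sign.
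\end{theorem}

The reason is that the error left by the previous level oscillates on the scale of the aggregates, and the correction in $Z$ turns part of it into a smooth error of the same energy. This is a consequence of the low order of the transfer operators (cf. \cite{Hemker}).

\begin{proof}
The last statement is Corollary \ref{cor:main}. To prove (\ref{lower}), let $h=h_n$. Let $(\mu_\ell,w_\ell)$, $0\le\ell\le p$, be the iterates on level $n$, with $\|w_\ell\|_b=1$ and $b(u_1,w_\ell)>0$. Thus $w_0=u_{h_{n-1}}$ and $w_p=u_{h_n}$. Put $e_\ell=w_\ell-u_1$. By (\ref{main1}), Theorem \ref{thm:step} and Lemma \ref{lem:ritz},
\[
\|e_\ell\|_a=\mathcal O(h),\qquad\mu_\ell-\lambda=\mathcal O(h^2).
\]
All implied constants below are independent of $n$.

\emph{Test functions.} The function $v=(\partial_1+\partial_2)u_1=2\pi\sin\pi(x_1+x_2)$ satisfies $-\Delta v=\lambda v$. Fix an open triangle $K$ of the coarse mesh. Since $u_1$ and $v$ are linearly independent on $K$, there is $\varphi\in C_c^\infty(K)$ with $b(u_1,\varphi)=0$ and $b(v,\varphi)=1$. Put $\psi_s=(-\Delta/\lambda)^s\varphi$ for $0\le s\le p$. Then
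\[
b(u_1,\psi_s)=0,\qquad b(v,\psi_s)=1,\qquad\lambda T\psi_s=\psi_{s-1}\quad(s\ge1).
\]
For $\psi=\psi_s$, let $\psi^I\in V_h$ be the nodal interpolant, and let $\psi^O\in V_h$ have the nodal values
\[
-\frac h2\sum_{j=1}^2(-1)^{i_j}\partial_j\psi .
\]
For small $h$, both functions belong to $H_0^1(K)$, so they are $a$-orthogonal to $V_H$. Moreover $\|\psi^O\|_b=\mathcal O(h)$, and
\begin{equation}\label{orth}
a(u_1,\psi^I)=\lambda b(u_1,\psi^I-\psi)=\mathcal O(h^2),\qquad
a(u_1,\psi^O)=\lambda b(u_1,\psi^O)=\mathcal O(h^2).
\end{equation}
The second estimate follows by pairing neighbouring terms in the alternating sums.

\emph{Action of the solver.} Write $\simeq$ for equality up to $\mathcal O(h)$ in $\|\cdot\|_a$. Nodal errors of size $\mathcal O(h^2)$ have this order.

At each node, $\psi^I+\psi^O$ equals the value of $\psi$ at the centre of the aggregate, up to $\mathcal O(h^2)$. Hence $(I-P_Z)(\psi^I+\psi^O)\simeq0$. Along the edge from $i_j$ to $i_j+1$, the difference of $\psi^I-\psi^O$ is
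\[
h\big(1-(-1)^{i_j}\big)\partial_j\psi+\mathcal O(h^2).
\]
This is $\mathcal O(h^2)$ on the edges joining different aggregates, where $i_j$ is even. Hence $P_Z(\psi^I-\psi^O)\simeq0$. Finally, Taylor expansion shows that $A\psi^I$ has nodal values $\mathcal O(h^2)$, and that
\begin{equation}\label{Apsi}
A\psi^O=\sum_{j=1}^2(-1)^{i_j}F_j,\qquad F_j=-2h\,\partial_j\psi+\mathcal O(h^3).
\end{equation}
Here the $F_j$ are smooth, and the remainder estimate also holds for their derivatives. So $G\psi^I\simeq\psi^I$ and $G\psi^O\simeq\frac12\psi^O$.

Put $g=2^{-\nu}$ and $\omega=\frac12\big(\frac{1+g^2}{2}\big)^{m-1}$. Combining these relations gives
\begin{equation}\label{Epsi}
E^m\psi^I\simeq\omega(\psi^I-g\psi^O),\qquad E^m\psi^O\simeq-g\omega(\psi^I-g\psi^O).
\end{equation}

\emph{The recursion.} Define $X_\ell^s=a(e_\ell,\psi_s^I)$ and $Y_\ell^s=a(e_\ell,\psi_s^O)$. In one correction step, let
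\[
\widehat w=\mu_\ell P_nTw_\ell,\qquad\widetilde w=w_\ell+\xi=\widehat w+E^m(w_\ell-\widehat w).
\]
For $\chi\in V_h$ we have $a(\widehat w-u_1,\chi)=\lambda b(e_\ell,\chi)+\mathcal O(h^2)\|\chi\|_b$. Therefore, for $s\ge1$,
\[
a(\widehat w-u_1,\psi_s^I)=X_\ell^{s-1}+\mathcal O(h^2),\qquad a(\widehat w-u_1,\psi_s^O)=\mathcal O(h^2).
\]
The new iterate is $w_{\ell+1}=t\widetilde w+v_H$ with $v_H\in V_H$. Both $Qw_{\ell+1}$ and $Q\widetilde w$ are within $\mathcal O(h)$ of $Qu_1\ne0$ in $\|\cdot\|_a$, so $t=1+\mathcal O(h)$. By (\ref{orth}), for $\chi=\psi_s^I$ and $\chi=\psi_s^O$,
\[
a(e_{\ell+1},\chi)=a(\widetilde w-u_1,\chi)+\mathcal O(h^2).
\]
Now use (\ref{Epsi}), the symmetry of $E$, and $\|w_\ell-\widehat w\|_a=\mathcal O(h)$. With $D_\ell^s=X_\ell^s-X_\ell^{s-1}-gY_\ell^s$, we obtain
\begin{equation}\label{XY}
X_{\ell+1}^s=X_\ell^{s-1}+\omega D_\ell^s+\mathcal O(h^2),\qquad
Y_{\ell+1}^s=-g\omega D_\ell^s+\mathcal O(h^2).
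\end{equation}

\emph{The initial values.} Let $\phi_y$ be the hat function of $V_{h_{n-1}}$ at a node $y$. On the fine grid it equals $1$ at $y$, and $\frac12$ at the six nodes $y\pm(h,0)$, $y\pm(0,h)$, $y\pm(h,h)$. Both indices of $y$ are even. By (\ref{Apsi}) and Taylor expansion,
\begin{align*}
a(\phi_y,\psi^O)&=-h^2\sum_{j=1}^2\partial_j(\partial_1+\partial_2)F_j(y)+\mathcal O(h^5)\\
&=2h^3(\partial_1+\partial_2)\Delta\psi(y)+\mathcal O(h^5)
=\frac h2\,b\big(\phi_y,(\partial_1+\partial_2)\Delta\psi\big)+\mathcal O(h^5).
\end{align*}
The last step uses $\int_\Omega\phi_y=4h^2$ and the symmetry of $\phi_y$ about $y$. Multiply by $w_0(y)$ and sum over $y$. Using (\ref{orth}) and $\|e_0\|_b=\mathcal O(h)$, we find, for every $s$,
\[
Y_0^s=\frac h2\,b\big(u_1,(\partial_1+\partial_2)\Delta\psi_s\big)+\mathcal O(h^2)
=\frac{\lambda h}2\,b(v,\psi_s)+\mathcal O(h^2)=\frac{\lambda h}{2}+\mathcal O(h^2).
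\]
Integration by parts also gives, for every $\ell$ and $s$,
\begin{equation}\label{XL2}
X_\ell^s=-b(e_\ell,\Delta\psi_s)+\mathcal O(h^2).
\end{equation}

\emph{Conclusion.} Put $R=\|e_0\|_b+h^2$, so that $X_0^s=\mathcal O(R)$. Induction on $\ell$ in (\ref{XY}) shows that, for $\ell\le s\le p$,
\[
Y_\ell^s=\frac{\lambda h}2(g^2\omega)^\ell+\mathcal O(R),\qquad
X_\ell^s=-\frac{\lambda h}2\,g\omega\sum_{j=0}^{\ell-1}(g^2\omega)^j+\mathcal O(R).
\]
Indeed, the leading term of $X_\ell^s$ does not depend on $s$, so $D_\ell^s=-gY_\ell^s+\mathcal O(R)$ for $s\ge\ell+1$. Take $\ell=s=p$ and use (\ref{XL2}). This gives
\[
\tfrac12\lambda g\omega h=\mathcal O\big(\|e_p\|_b+\|e_0\|_b+h^2\big),
\]
which implies (\ref{lower}) for small $h$.
\end{proof}

\section{Concluding remarks}

Energy contraction of the linear solver is enough for the optimal eigenvalue and energy errors of the full multigrid method, but it is not enough for the optimal $L^2$ error. For a sufficiently fine coarse mesh, and under the condition on $p$ that the upward sweep already uses, a return sweep supplies the missing order for every such solver. The order of the work does not change.

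Some questions remain. The example in Section 4 uses a two-level solver with an exact correction in the aggregation space. We have not determined whether the upward sweep alone is $L^2$-optimal for a geometric V-cycle with postsmoothing, although Theorem \ref{thm:main} covers that cycle once the return sweep is added. At a multiple eigenvalue, our results concern one eigenfunction, and they do not assert that independent runs produce a basis of the eigenspace.

\end{document}
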